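# NONPARAMETRIC ESTIMATION OF MARKOV TRANSITION FUNCTIONS WITHOUT CONTINUITY

Claude

*Autonomous unpublished manuscript*

Let $\{X_n\}$ be a Markov chain in $\mathbb R^d$ whose transition function $F(y|x)$ is only measurable in $x$. For each $\delta>0$ we construct an estimator which, for every stationary ergodic chain, converges weakly to $F(\cdot|x)$ with probability 1 for all $x$ outside a nonrandom set of stationary probability at most $\delta$. For Harris recurrent chains, positive or null, with a locally finite invariant measure $\pi$, a second estimator reduces the exceptional set to a $\pi$-null set. Its convergence is uniform in $y$ if one $\sigma$-finite measure dominates the transition laws. Local finiteness cannot be dropped: an estimator that is strongly consistent almost everywhere for independent uniform observations converges, for some Harris chain, to the wrong limit at almost every $x$. We also show that the uniform convergence asserted by Yakowitz (1979) can fail, for every estimator, at a point where $F(\cdot|x)$ has a jump.

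*AMS subject classifications.* Primary 62M05; secondary 62G05.
*Key words and phrases.* Markov chain, strong consistency, ergodicity, null recurrence.

## 1. Introduction.

Let $\{X_n\}_{n\ge1}$ be a time-homogeneous Markov chain in $\mathbb R^d$ with Borel transition laws $P_x=P(x,\cdot)$. Put
$$F(y|x)=P(x,(-\infty,y]),\qquad Pg(x)=\int g\,dP_x .$$
An estimator assigns to $X_1,\dots,X_n$ and $x$, measurably, a probability law on $\mathbb R^d$. Terminology follows [10]. In particular, a Harris recurrent chain has a $\sigma$-finite invariant measure $\pi$, unique up to a factor, and from every starting point it visits each set of positive $\pi$-measure infinitely often with probability 1.

Yakowitz [16], improving on Roussas [13], considered irreducible aperiodic chains with a limiting distribution $\pi$ that dominates every $P_x$. Such chains are positive Harris recurrent. He assumed $F(y|x)$ continuous in $x$ for each $y$. His theorem states that his estimator satisfies, with probability 1,
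$$\sup_y|F_n(y|x)-F(y|x)|\to0 \tag{1.1}$$
at every $x$ in the support $\mathfrak X$ of $\pi$.

Our aim is to do without continuity, and as far as possible without the other hypotheses. There are three main results.

1. Theorem 1 applies to every stationary ergodic chain, and to recurrent chains with infinite $\pi$ that satisfy condition (R) below. It gives almost sure weak convergence outside a set of prescribed relative measure $\delta>0$. Irreducibility, mixing and domination are not assumed.
2. Theorem 2 applies to every Harris chain. It gives almost sure convergence at $\pi$-almost every point having a neighborhood of finite $\pi$-measure. Under domination the convergence is that of (1.1).
3. Theorem 3 shows that no estimator is strongly consistent almost everywhere for all Harris chains, so the restriction to such points cannot be removed.

Theorems 1 and 2 use different estimators, and neither gives a rate. Under the hypotheses of [16], the second estimator converges for every $y$ and every $x\in\mathfrak X$. It satisfies (1.1) for almost every $x$, and for every $x\in\mathfrak X$ at which $F(\cdot|x)$ is continuous. We do not recover (1.1) on all of $\mathfrak X$, and the Proposition in Section 4 shows that no estimator does.

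Work since [16] has gone in two directions. Null recurrent chains were treated by Yakowitz [17], Karlsen and Tjøstheim [7], Guerre [4] and Sancetta [14], under continuity or smoothness conditions on the function to be estimated. Kulkarni, Posner and Sandilya [8] allow an arbitrary design process if the regression function is continuous. For merely measurable regression functions and independent data, strong pointwise consistency was obtained by Algoet and Györfi [2].

The other direction assumes only stationarity and ergodicity. The estimator of [11] then recovers the conditional law at the last observed state, but not the transition function elsewhere. Partitioning estimates can fail even for Markov chains [5], and no regression estimator is consistent for all ergodic sequences of pairs [12]. The positive results closest to Theorem 1 are those of Yakowitz, Györfi, Kieffer and Morvai [18], who require a known Lipschitz constant, and of Adams and Nobel [1], who treat deterministic chains whose invariant density, with respect to a known measure, lies between known positive bounds. Theorem 1 needs no such knowledge, at the price of its exceptional set.

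## 2. Construction of an estimator for ergodic chains.

We assume in this section that there is a nonzero measure $\pi$, finite on bounded sets, with the following property.

**(R)** If $B\subset A$ are bounded Borel sets and $\pi(A)>0$, then with probability 1
$$\sum_{i\le n}1_A(X_i)\to\infty,\qquad \frac{\sum_{i\le n}1_B(X_i)}{\sum_{i\le n}1_A(X_i)}\to\frac{\pi(B)}{\pi(A)} .$$

By Birkhoff's theorem, every stationary ergodic chain satisfies (R). So does every Harris chain whose invariant measure is finite on bounded sets, whatever its initial law [10, Theorem 17.3.2].

A *cell of level* $k\ge0$ is a cube $2^{-k}(v+[0,1)^d)$ with $v\in\mathbb Z^d$. The one containing $x$ is $A_k(x)$. The *triple* $3A$ of a cell $A$ is the union of $A$ and its $3^d-1$ neighbors of the same level.

Fix a sequence $\{g_l\}$ that is uniformly dense among the compactly supported continuous functions from $\mathbb R^d$ to $[0,1]$, and put
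$$\rho(\alpha,\beta)=\sum_{l\ge1}2^{-l}\Big|\int g_l\,d\alpha-\int g_l\,d\beta\Big| .$$
This metrizes weak convergence of probability laws. It is at most 1 and is convex in each argument.

Fix $\delta\in(0,1)$. The estimator is built separately on each cell $A_0$ of level 0. Let $(Z_1,Y_1),\dots,(Z_N,Y_N)$ list, in order, the pairs $(X_i,X_{i+1})$ with $i<n$ and $X_i\in A_0$. For $x\in A_0$, let $G_k(x)$ be the empirical law of those $Y_i$ for which $Z_i\in A_k(x)$. Here and below, an estimate for which there are no data is the point mass at the origin. For $N\ge1$ let $\ell$ be the largest integer with $2^{(d+3)\ell}\le N$, and define
$$\hat b_k=\frac1N\sum_{i\le N}\rho\big(G_k(Z_i),G_\ell(Z_i)\big),$$
$$\hat k_j=\min\{k\ge0:\hat b_k<\delta4^{-j}\},\qquad H_j(x)=G_{\hat k_j}(x),\qquad j\ge1 .$$
The minimum exists because $\hat b_\ell=0$. Let $J(x)$ be the largest $J\le N$ such that
$$\rho(H_i(x),H_j(x))\le5\cdot2^{-i}\qquad\text{whenever }1\le i\le j\le J. \tag{2.1}$$
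The estimator is $\hat P_n(x,\cdot)=H_{J(x)}(x)$, with distribution function $\hat F_n(\cdot|x)$.

Rule (2.1) is a comparison of Lepski's type [9], and it plays the part of the truncation in [18]. That truncation relies on a bound for the bias supplied in advance. Here the Markov property allows the mean bias at each level to be estimated, by $\hat b_k$.

**THEOREM 1.** *Assume* (R). *There is a nonrandom Borel set $E$, with $\pi(E\cap A_0)\le\delta\pi(A_0)$ for every cell $A_0$ of level $0$, such that with probability* 1,
$$\sup_{x\in K\setminus E}\rho\big(\hat P_n(x,\cdot),P_x\big)\to0\qquad\text{for every bounded set }K .$$
*In particular, $\hat F_n$ satisfies* (1.1) *at every $x\notin E$ for which $F(\cdot|x)$ is continuous. If $\pi$ is a probability measure, then $\pi(E)\le\delta$.*

We first record a fact that holds for every chain. Let $\tau_1<\tau_2<\cdots$ be the times of the visits to a Borel set $A$. For a bounded Borel function $g$ put
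$$\Delta_r(A,g)=\frac1r\sum_{i\le r}\big[g(X_{\tau_i+1})-Pg(X_{\tau_i})\big],$$
where a term with $\tau_i=\infty$ is zero.

**LEMMA 1.** *For fixed $A$ and $g$, $\Delta_r(A,g)\to0$ with probability* 1. *For a bounded set $K$, let $\eta_k$ be the supremum of $|\Delta_r(A,g)|$ over all $r\ge4^k$ and all cells of level $k$, and triples of such cells, that meet $K$. Then $\eta_k\to0$ with probability* 1.

**PROOF.** By the strong Markov property the summands are bounded martingale differences. Azuma's inequality gives $\Pr[|\Delta_r(A,g)|>\varepsilon]\le2e^{-cr}$, with $c>0$ depending only on $\varepsilon$ and $\sup|g|$. There are $O(2^{dk})$ sets at level $k$, and $\sum_k2^{dk}\sum_{r\ge4^k}e^{-cr}<\infty$. Both claims follow from the Borel–Cantelli lemma. ∎

**PROOF OF THEOREM 1.** Place all $\pi$-null cells in $E$. Fix $A_0$ with $\pi(A_0)>0$ and let $\mu=\pi(\cdot\cap A_0)/\pi(A_0)$. By (R) and uniform approximation by simple functions, $N\to\infty$ and
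$$\frac1N\sum_{i\le N}f(Z_i)\to\int f\,d\mu \tag{2.2}$$
with probability 1, for each bounded Borel $f$. We use (2.2) and Lemma 1 for only countably many functions and sets.

Let $M_k(x)$ be the $\mu$-average of the laws $P_z$ over $z\in A_k(x)$. On null cells take it to be the point mass at the origin. By the martingale convergence theorem, $\rho(M_k(x),P_x)\to0$ for $\mu$-almost every $x$. Place the remaining points of $A_0$ in $E$. Then
$$b_k:=\int\rho(M_k(x),P_x)\,\mu(dx)\to0 .$$
Lemma 1 and (2.2) show that, for each fixed $k$, with probability 1,
$$\max_{x:\ \mu(A_k(x))>0}\rho(G_k(x),M_k(x))\to0\qquad(n\to\infty). \tag{2.3}$$

We next show that the fine histogram is accurate at the observed states: with probability 1,
$$\frac1N\sum_{i\le N}\rho\big(G_\ell(Z_i),P_{Z_i}\big)\to0 . \tag{2.4}$$
Fix $g=g_l$ and write $m=Pg$ and $m_k(x)=\int g\,dM_k(x)$. Let $\bar m(x)$ be the mean of the $m(Z_i)$ with $Z_i\in A_\ell(x)$. The cells of level $\ell$ that hold fewer than $4^\ell$ of the $Z_i$ hold at most $2^{(d+2)\ell}\le2^{-\ell}N$ of them altogether. On every other cell, $|\int g\,dG_\ell(x)-\bar m(x)|\le\eta_\ell$. For $k\le\ell$ the function $m_k$ is constant on cells of level $\ell$, so
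$$\sum_i|\bar m-m_k|(Z_i)\le\sum_i|m-m_k|(Z_i).$$
Consequently
$$\frac1N\sum_{i\le N}\Big|\int g\,dG_\ell(Z_i)-m(Z_i)\Big|\le2^{-\ell}+\eta_\ell+\frac2N\sum_{i\le N}|m-m_k|(Z_i).$$
As $n\to\infty$ the right side tends to $2\int|m-m_k|\,d\mu$, which tends to 0 as $k\to\infty$. Summing over $l$ with weights $2^{-l}$ proves (2.4).

By (2.2), the null cells of level $k$ have limiting frequency zero. Hence (2.3), (2.4) and the triangle inequality show that $\hat b_k$ differs by $o(1)$ from $N^{-1}\sum_i\rho(M_k(Z_i),P_{Z_i})$. Another use of (2.2) gives $\hat b_k\to b_k$ for every $k$. Put
$$k_j=\min\{k:b_k\le\delta4^{-j}\},\qquad k_j'=\min\{k:b_k<\delta4^{-j}\}.$$
With probability 1, for each $j$,
$$k_j\le\hat k_j\le k_j'\qquad\text{for all large }n. \tag{2.5}$$

We complete the definition of $E$ by adding the sets
$$E_j=\Big\{x\in A_0:\ \sup_{k\ge k_j}\rho\big(M_k(x),M_{k_j}(x)\big)>2^{-j}\Big\},\qquad j\ge1 .$$
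For $k\ge k_j$ and $\mu(A_k(x))>0$, convexity bounds $\rho(M_k(x),M_{k_j}(x))$ by the $\mu$-average of $\rho(P_z,M_{k_j}(z))$ over $z\in A_k(x)$. Doob's maximal inequality therefore gives $\mu(E_j)\le2^jb_{k_j}\le\delta2^{-j}$. Thus $\mu(E)\le\delta$.

If $x\in A_0\setminus E$, letting $k\to\infty$ shows that $\rho(P_x,M_{k_j}(x))\le2^{-j}$. So $\rho(M_k(x),P_x)\le2\cdot2^{-j}$ for all $k\ge k_j$. By (2.3) and (2.5), with probability 1, for each $j$ and all large $n$,
$$\sup_{x\in A_0\setminus E}\rho(H_j(x),P_x)\le\tfrac52\,2^{-j}. \tag{2.6}$$

Fix $i$, and take $n$ so large that $N\ge i$ and (2.6) holds for all $j\le i$. Then (2.1) holds with $J=i$ at every $x\in A_0\setminus E$, so $J(x)\ge i$ there. It follows that
$$\rho(H_{J(x)}(x),P_x)\le\rho(H_{J(x)}(x),H_i(x))+\rho(H_i(x),P_x)\le8\cdot2^{-i}.$$
Since $i$ is arbitrary and a bounded set meets finitely many cells of level 0, the first assertion follows. The assertion about (1.1) follows from Pólya's theorem. ∎

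For example, let $X_{n+1}=T(X_n)$, where $T$ is any Borel map and $X_1$ has an ergodic $T$-invariant law. That law may be unknown and singular. Theorem 1 recovers $T$ from one orbit, outside a set of probability at most $\delta$.

## 3. Construction of an estimator for Harris chains.

Write $Q_k(x)=3A_k(x)$. These sets are neighborhoods of $x$, and they decrease to $\{x\}$. Let $\kappa_n(x)$ be the largest $k$ for which $Q_k(x)$ is visited at least $4^k$ times before time $n$. With $k=\kappa_n(x)$, let $P_n^*(x,\cdot)$ be the empirical law of the successors of the first $4^k$ visits to $Q_k(x)$. Its distribution function is $F_n^*(\cdot|x)$.

Call $x$ a *cluster point* if the path visits every neighborhood of $x$ infinitely often. At a cluster point, $\kappa_n(x)\to\infty$. For a Harris chain, with probability 1 every point of $\mathfrak X$ is a cluster point. Let $\mathcal U$ be the set of points having a neighborhood of finite $\pi$-measure. Thus $\mathcal U=\mathbb R^d$ for every positive Harris chain, and for every Harris chain whose compact sets are small.

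**THEOREM 2.** *Let $g$ be a bounded Borel function and let the initial law be arbitrary.*

(a) *For every chain, with probability* 1, *$P_n^*g(x)\to Pg(x)$ at every cluster point $x$ at which $Pg$ is continuous.*

(b) *For every Harris recurrent chain, with probability* 1, *$P_n^*g(x)\to Pg(x)$ for $\pi$-almost every $x\in\mathcal U$. Consequently, with probability* 1, *$P_n^*(x,\cdot)\to P_x$ weakly for $\pi$-almost every $x\in\mathcal U$.*

Part (a) is in the spirit of [8] and is included for comparison with [16]. The new assertion is (b). It allows periodic chains and puts no condition on the tails of the return times. We need a known variant of the Besicovitch–Morse differentiation theorem, whose proof is short.

**LEMMA 2.** *If $\alpha$ is a finite measure and $f\in L^1(\alpha)$, then for $\alpha$-almost every $x$,*
$$\frac1{\alpha(Q_k(x))}\int_{Q_k(x)}|f-f(x)|\,d\alpha\to0 .$$

**PROOF.** Fix $t>0$. Going through the levels in increasing order, select each cell $A$ with $\int_{3A}|f|\,d\alpha>t\alpha(3A)$, unless it lies in the triple of a cell selected at an earlier level. The selected triples cover the set where some average of $|f|$ over a $Q_k(x)$ exceeds $t$.

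If $A$ has level $k$ and $z\in3A$, then $A=A_k(z)+2^{-k}e$ for some $e\in\{-1,0,1\}^d$. For $k'>k$,
$$A_{k'}(z)+2^{-k'}e\subset3\big(A_k(z)+2^{-k}e\big).$$
So for given $z$ each $e$ occurs for at most one selected cell, and $z$ lies in at most $3^d$ selected triples. The covered set therefore has measure at most $3^d\|f\|_1/t$. This maximal inequality and the density of continuous functions in $L^1(\alpha)$ give the lemma. ∎

**PROOF OF THEOREM 2.** We may assume $0\le g\le1$. Write $m=Pg$. For a cluster point $x$, let $\tau_1,\tau_2,\dots$ be the times of the visits to $Q_k=Q_k(x)$, and put
$$\beta_k(x)=4^{-k}\sum_{i\le4^k}|m(X_{\tau_i})-m(x)| .$$
With $k=\kappa_n(x)$ and $x\in K$, we have $|P_n^*g(x)-m(x)|\le\eta_k+\beta_k(x)$. By Lemma 1, applied to a sequence of balls $K$ exhausting $\mathbb R^d$, it suffices to show that $\beta_k(x)\to0$. This is immediate if $m$ is continuous at $x$, which proves (a).

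For (b) we use the regeneration theorem for Harris chains ([3, Section VII.3], [15]). On an enlarged probability space there are finite random times $T_0<T_1<\cdots$ such that the cycles $(X_i:T_{j-1}\le i<T_j)$, $j\ge1$, are identically distributed and 1-dependent. If $\xi_j(B)$ counts the visits to $B$ during cycle $j$, then $\pi(B)=\mathbb E\,\xi_1(B)$, for a suitable normalization of $\pi$. Write $\xi=\xi_1$. We will use the fact that the variance of a sum of 1-dependent variables is at most three times the sum of their variances.

The set $\mathcal U$ is covered by countably many cells $A_0$ with $\pi(3A_0)<\infty$. Fix one, of level $k_0$. Put $W=3A_0$, and consider only $x\in A_0$ and $k\ge k_0$, so that $Q_k\subset W$.

The measure $\psi(B)=\mathbb E[\xi(B)/\xi(\mathbb R^d)]$ has the same null sets as $\pi$, and
$$q_k:=\Pr[\xi(Q_k)\ge1]\ge\psi(Q_k).$$
Apply Lemma 2, with $\pi$ restricted to $W$, to $d\psi/d\pi$ and to $m$. For $\pi$-almost every $x\in A_0$, all $\pi(Q_k)$ are positive and
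$$\liminf_k\frac{q_k}{\pi(Q_k)}>0,\qquad\theta_k:=\frac1{\pi(Q_k)}\int_{Q_k}|m-m(x)|\,d\pi\to0 . \tag{3.1}$$

We claim also that, for $\pi$-almost every $x\in A_0$,
$$\sum_ks_k(x)<\infty,\qquad\text{where}\quad s_k(x)=\frac{4^k}{\pi(Q_k)}\,\mathbb E\min\{1,16^{-k}\xi(Q_k)^2\}. \tag{3.2}$$
For nonnegative $a_1,\dots,a_L$ we have $\min\{1,(\sum a_i)^2\}\le L\sum\min\{1,a_i^2\}$. Each triple consists of $3^d$ cells, and each cell lies in $3^d$ triples. So, with sums over cells of level $k$,
$$\begin{aligned}\int_{A_0}s_k\,d\pi&\le\sum_{A\subset A_0}4^k\,\mathbb E\min\{1,16^{-k}\xi(3A)^2\}\\&\le9^d\sum_{A\subset W}4^k\,\mathbb E\min\{1,16^{-k}\xi(A)^2\}\\&=9^d\,\mathbb E\int_W\min\{r_k(z),1/r_k(z)\}\,\xi(dz),\end{aligned}$$
where $r_k(z)=4^k/\xi(A_k(z))$. Since $r_{k+1}(z)\ge4r_k(z)$, the sum of the last integrand over $k$ is at most $8/3$. Hence $\sum_k\int_{A_0}s_k\,d\pi\le3\cdot9^d\pi(W)$, which proves (3.2).

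Fix $x$ satisfying (3.1) and (3.2), and let $n_k=\lceil2\cdot4^k/q_k\rceil$. For some $C=C(x)$ and all large $k$,
$$n_k\le C4^k/\pi(Q_k).$$
Among the first $n_k$ cycles, the number that visit $Q_k$ has mean at least $2\cdot4^k$ and variance at most $9\cdot4^k$. By Chebyshev's inequality and the Borel–Cantelli lemma, with probability 1 the first $4^k$ visits to $Q_k$ precede $T_{n_k}$ for all large $k$. For such $k$,
$$\beta_k(x)\le4^{-k}T_0+\sum_{j\le n_k}V_{jk},\qquad V_{jk}=4^{-k}\int_{Q_k}|m-m(x)|\,d\xi_j .$$
Let $V_{jk}'=\min\{1,V_{jk}\}$. Since $V_{jk}\le4^{-k}\xi_j(Q_k)$, for large $k$ we have
$$\Pr[V_{jk}\ne V'_{jk}\text{ for some }j\le n_k]\le Cs_k(x),$$
$$\operatorname{Var}\sum_{j\le n_k}V'_{jk}\le3Cs_k(x),\qquad\mathbb E\sum_{j\le n_k}V'_{jk}\le C\theta_k .$$
By (3.1), (3.2), Chebyshev's inequality and the Borel–Cantelli lemma, $\beta_k(x)\to0$ with probability 1.

Fubini's theorem now gives the first assertion of (b). The second follows by applying it to each $g_l$. ∎

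**COROLLARY.** *Suppose the chain is Harris recurrent and one $\sigma$-finite measure dominates every $P_x$. Then the following hold with probability* 1.

(i) *$F_n^*$ satisfies* (1.1) *for $\pi$-almost every $x\in\mathcal U$.*

(ii) *At every $x\in\mathfrak X$ at which all the functions $F(y|\cdot)$ are continuous, $F_n^*(y|x)\to F(y|x)$ for all $y$. At such an $x$,* (1.1) *holds if $F(\cdot|x)$ is continuous, or if the continuity at $x$ is uniform in $y$.*

**PROOF.** Take a finite measure equivalent to the dominating one. Let $D$ consist of the rationals and the atoms of its $d$ marginals. Then $D$ is countable and contains all marginal atoms of every $P_x$. Let $\mathcal O$ be the countable class of products whose factors are $\mathbb R$, $(-\infty,a)$ or $(-\infty,a]$, with $a\in D$.

Given $x$ and $\varepsilon$, choose finitely many points of $D$ such that each of the complementary open intervals has mass at most $\varepsilon$ under each marginal of $P_x$. Every orthant $(-\infty,y]$ then lies between two members of a fixed finite subclass of $\mathcal O\cup\{\emptyset\}$ whose $P_x$-measures differ by at most $d\varepsilon$. Thus convergence of $P_n^*(x,C)$ to $P(x,C)$ for all $C\in\mathcal O$ implies (1.1). Theorem 2(b) now gives (i).

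For (ii), Theorem 2(a) gives convergence for all $y\in D^d$. Any other $y$ can be squeezed between points of $D^d$, changing only those coordinates that are not in $D$. These coordinates are not marginal atoms, so convergence holds at $y$ too. If $F(\cdot|x)$ is continuous, apply Pólya's theorem. If the continuity at $x$ is uniform in $y$, then $P(\cdot,C)$ is continuous at $x$ for all $C\in\mathcal O$, and Theorem 2(a) applies to these sets. ∎

## 4. Limits to consistent estimation.

Let $\Lambda$ be the law of an infinite sequence of independent uniform variables on $[0,1)$. Write $|B|$ for Lebesgue measure and $\|\cdot\|$ for total variation distance.

**THEOREM 3.** *Let $\mathcal N$ be a Borel set of sequences with $\Lambda(\mathcal N)=1$. There is an aperiodic Harris recurrent chain on $[0,1)$ with the following properties.*

(i) *Its invariant measure and all its transition laws are equivalent to Lebesgue measure.*

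(ii) *None of its transition laws is the uniform law.*

(iii) *Its path belongs to $\mathcal N$ with probability* 1.

*Consequently, suppose that under $\Lambda$ an estimator converges weakly to the uniform law at almost every $x$, with probability* 1. *Then for some such chain it converges, with probability* 1, *to the wrong limit at $\pi$-almost every $x$.*

The proof hides rare departures from uniformity at random times. That such departures can preserve absolute continuity is the phenomenon found by Harris and Keane [6] for coin tossing. Here we must also make the observed process Markov, by encoding the hidden state in the observation.

**PROOF.** Let $p_k=2^{-k-1}$, $k\ge0$. The construction uses numbers $L_k\ge2$, $\varepsilon_k\le\varepsilon_{k-1}/16$ and $I_k$, where $L_0=2$, $\varepsilon_0=1$, and $I_k$ and $1/\varepsilon_k$ are integers. They are chosen below.

Put $C_0=[0,1)$. For $k\ge1$, cut $[0,1)$ into $I_k$ equal intervals and cut each of these into $1/\varepsilon_k$ equal pieces. Choose one piece uniformly from each interval, all choices being independent. Let $C_k$ be the union of the chosen pieces, so that $|C_k|=\varepsilon_k$. For $k<K\le\infty$ let
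$$B_k^K=C_k\setminus\bigcup_{k<j<K}C_j ,$$
and let $\lambda_k^K$ be the uniform law on $B_k^K$. Note that $|B_k^K|\ge\varepsilon_k/2$. We omit the superscript when $K=\infty$. The sets $B_k$ are disjoint and cover $[0,1)$ up to a null set.

Independently of these sets, divide time into consecutive runs. The runs have independent *types* with law $\{p_k\}$, and a run of type $k$ has a geometric length on $\{1,2,\dots\}$ with mean $L_k$. Given the sets and the runs, let the $X_n$ be independent, with law $\lambda_k$ during runs of type $k$.

For fixed sets, $X_n$ determines the current type. So $\{X_n\}$ is a Markov chain with
$$P_x=(1-1/L_k)\lambda_k+\nu/L_k\quad(x\in B_k),\qquad\nu=\sum_kp_k\lambda_k .$$
On the leftover null set use the formula for $k=0$. From any starting point the chain makes infinitely many independent draws from $\nu$, which is equivalent to Lebesgue measure. Hence it is Harris recurrent. It is aperiodic, its invariant measure is $\sum_kp_kL_k\lambda_k$, and (i) holds. For $x\in B_k$ with $k\ge1$ we have $P(x,B_k)\ge\frac12>|B_k|$. For all other $x$ we have $P(x,B_1)=\frac18>|B_1|$. This gives (ii).

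Let $\Lambda_\infty$ be the law of the path, averaged over the random sets. We will choose the parameters so that $\Lambda_\infty\ll\Lambda$. Then $\Lambda_\infty(\mathcal N)=1$, and (iii) holds for almost every choice of the sets.

For $K\ge1$ let $\sigma_K$ be the starting time of the first run of type at least $K$. Let $\Lambda_K$ be the averaged law of the sequence which uses $\lambda_k^K$ in runs of type $k$ before $\sigma_K$, and independent uniform variables from $\sigma_K$ on. It depends only on the parameters with index less than $K$. Given the sets and the runs, this sequence has a product law with finitely many nonuniform factors, each absolutely continuous. Hence $\Lambda_K\ll\Lambda$.

Since $\sigma_K\to\infty$ and $\|\lambda_k^K-\lambda_k\|\to0$, the finite-dimensional laws of $\Lambda_K$ converge to those of $\Lambda_\infty$. It is therefore enough to choose $\varepsilon_K,L_K,I_K$, given the earlier parameters, so that
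$$\|\Lambda_{K+1}-\Lambda_K\|\le3\cdot2^{-K}. \tag{4.1}$$
We pass from $\Lambda_{K+1}$ to $\Lambda_K$ by three changes.

*First,* replace $\lambda_k^{K+1}$ by $\lambda_k^K$ for all $k<K$. These laws are at distance at most $2\varepsilon_K/\varepsilon_{K-1}$. The expected number of terms affected is $\sum_{k<K}p_kL_k/\sum_{k>K}p_k$, which involves no parameter of index $K$. Choose $\varepsilon_K$ so that the change costs at most $2^{-K}$ in total variation.

*Second,* replace the terms of type $K$ by independent uniform variables. After the first change, $C_K$ enters only through these terms. Each of them picks one of the $I_K$ intervals uniformly and then a uniform point of the chosen piece. If the intervals picked are distinct, averaging over $C_K$ makes the positions within them independent and uniform. The cost is thus at most the probability that two terms pick the same interval. There are almost surely finitely many such terms before $\sigma_{K+1}$, so for fixed $L_K$ this probability tends to 0 as $I_K\to\infty$. We will choose $I_K$ after $L_K$, making the cost at most $2^{-K}$.

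*Third,* the sequence is now a concatenation
$$W_0\,S_1\,W_1\cdots S_R\,W_R\,S_\infty ,$$
whose law does not involve $I_K$. Here $R\ge0$ counts the runs of type $K$ before $\sigma_{K+1}$. The $W_i$ are finite, possibly empty, words of terms with types less than $K$. The $S_i$ are strings of independent uniform variables with independent geometric lengths of mean $L_K$, and $S_\infty$ has law $\Lambda$. The law of $W_0S_\infty$ is $\Lambda_K$.

Condition on $C_1,\dots,C_{K-1}$, on $R$, and on the sequences of types in the words $W_i$. The joint law of these objects does not involve $L_K$. Conditionally, all the strings and words are independent. A nonempty $W_i$ has a fixed length $w$ and a bounded density $f$ on $[0,1)^w$. The density of $S_iW_iS_\infty$ with respect to $\Lambda$ is
$$\sum_{t\ge1}a_tf(u_{t+1},\dots,u_{t+w}),$$
where the $a_t\le1/L_K$ are the geometric probabilities. Under $\Lambda$, terms whose indices differ by at least $w$ are independent. So this density has mean 1 and variance at most $2w\|f\|_\infty^2/L_K$.

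We may therefore replace $S_RW_RS_\infty$ by $S_\infty$, then $S_{R-1}W_{R-1}S_\infty$ by $S_\infty$, and so on. Prefixing an independent word does not increase total variation distance, so the total conditional cost tends to 0 as $L_K\to\infty$. By bounded convergence we can choose $L_K$ so that the unconditional cost is at most $2^{-K}$. This proves (4.1), and hence (iii).

For the last assertion, take $\mathcal N$ to be the set of sequences along which the estimator converges weakly to the uniform law at almost every $x$. ∎

Finally we return to (1.1). The proof in [16] passes from convergence at each $y$ to uniform convergence. That step also requires convergence of the left limits, which the hypotheses do not provide.

**PROPOSITION.** *For every estimator there is a chain satisfying the hypotheses of* [16, Theorem 1], *with $0\in\mathfrak X$, for which* (1.1) *fails at $x=0$ with positive probability.*

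**PROOF.** Let $u_a$ be the uniform law on $[1-a,1]$, so that $u_0$ is the point mass at 1. For a continuous $h:\mathbb R\to[0,1]$, let $X_1$ have law $u_1$ and put
$$P_x=\tfrac12u_1+\tfrac14u_0+\tfrac14u_{h(x)} .$$
For each $y$, $F(y|x)$ is continuous in $x$. By Doeblin's condition the chain is irreducible and aperiodic, with a limiting distribution $\pi\ge\frac12u_1+\frac14u_0$. So $\pi$ dominates every $P_x$, and $0\in\mathfrak X$.

Suppose that some estimator satisfies (1.1) at $x=0$ with probability 1, for every $h$. Let $a_n$ be the mass that its estimate at $x=0$ gives to $\{1\}$. Then $a_n\to\frac14$ if $h(0)>0$, and $a_n\to\frac12$ if $h(0)=0$.

For positive numbers $r_1\ge r_2\ge\cdots$ and $0\le j\le\infty$ put
$$h_j(x)=2^{-j}+\sum_{1\le i\le j}2^{-i}\min\{1,|x|/r_i\},$$
with $2^{-\infty}=0$. Given $r_1,\dots,r_j$, choose $n_j\ge j$ so that $\Pr[a_{n_j}<\frac38]\ge\frac34$ under $h_j$. That chain almost surely never visits 0. So we can choose $r_{j+1}$ small enough that, with probability at least $\frac34$, its first $n_j$ states avoid $(-r_{j+1},r_{j+1})$.

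The continuous function $h_\infty$ agrees with $h_j$ off this interval. Hence $\Pr[a_{n_j}<\frac38]\ge\frac12$ under $h_\infty$, for every $j$. But $h_\infty(0)=0$, so $a_n\to\frac12$ with probability 1, a contradiction. ∎

## REFERENCES

[1] Adams, T. M. and Nobel, A. B. (2001). Finitary reconstruction of a measure preserving transformation. *Israel J. Math.* **126** 309–326.

[2] Algoet, P. and Györfi, L. (1999). Strong universal pointwise consistency of some regression function estimates. *J. Multivariate Anal.* **71** 125–144.

[3] Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer, New York.

[4] Guerre, E. (2004). Design-adaptive pointwise nonparametric regression estimation for recurrent Markov time series. Working paper, Université Paris 6 and CREST.

[5] Györfi, L., Morvai, G. and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* **44** 886–892.

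[6] Harris, M. and Keane, M. (1997). Random coin tossing. *Probab. Theory Related Fields* **109** 27–37.

[7] Karlsen, H. A. and Tjøstheim, D. (2001). Nonparametric estimation in null recurrent time series. *Ann. Statist.* **29** 372–416.

[8] Kulkarni, S. R., Posner, S. E. and Sandilya, S. (2002). Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes. *IEEE Trans. Inform. Theory* **48** 2785–2788.

[9] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[10] Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press.

[11] Morvai, G., Yakowitz, S. and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24** 370–379.

[12] Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Statist.* **27** 262–273.

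[13] Roussas, G. (1969). Nonparametric estimation of the transition distribution function of a Markov process. *Ann. Math. Statist.* **40** 1386–1400.

[14] Sancetta, A. (2009). Nearest neighbor conditional estimation for Harris recurrent Markov chains. *J. Multivariate Anal.* **100** 2224–2236.

[15] Sigman, K. (1990). One-dependent regenerative processes and queues in continuous time. *Math. Oper. Res.* **15** 175–189.

[16] Yakowitz, S. (1979). Nonparametric estimation of Markov transition functions. *Ann. Statist.* **7** 671–679.

[17] Yakowitz, S. (1993). Nearest neighbor regression estimation for null-recurrent Markov time series. *Stochastic Process. Appl.* **48** 311–318.

[18] Yakowitz, S., Györfi, L., Kieffer, J. and Morvai, G. (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *J. Multivariate Anal.* **71** 24–41.
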